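# The price of convexity in the duality between polyhedral approximation and optimal quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient of a polyhedral function with $n$ pieces is a quantizer with $n$ values, constrained to derive from a convex potential. We determine the cost of this constraint. For every Lipschitz convex function, we find the exact asymptotics of the best mean square approximation of its gradient by such quantizers. Unless the Monge-Ampère measure of the dual function is singular, the ratio of this error to the optimal quantization error converges. The limit is less than $\pi e/6\approx1.423$, and no smaller constant works in all dimensions. It equals $1$ exactly when the Hessian is a multiple of the identity at almost every point where it is invertible. As an application, we obtain the exact asymptotics of the profit lost by offering only $n$ contracts in the Rochet-Choné model.

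## I. Introduction

### A. Motivation

Bulaich Mehamdi, van Ackooij, Brotcorne, Gaubert and Jacquet [1] relate two ways of simplifying a convex function $u$ on a domain carrying a probability measure $\rho$. One replaces $u$ by a maximum $v$ of $n$ affine functions. The other replaces $\mu=(\nabla u)_\#\rho$ by a measure with $n$ atoms. Measuring $u-v$ in $L^2(\rho)$, they bound the first error above and below by powers of quantization errors.

In their applications, however, decisions are read from the gradient. In nonlinear pricing, for instance, a client of type $x$ buys the product $\nabla v(x)$. This suggests comparing
$$\mathcal G_n(u)=\inf_v\int|\nabla u-\nabla v|^2d\rho\qquad\text{and}\qquad\mathcal Q_n(\mu)=\inf_T\int|\nabla u-T|^2d\rho .$$
Here $v$ is a maximum of at most $n$ affine functions, and $T$ is any measurable map with at most $n$ values. The second quantity is the squared $W_2$ quantization error of $\mu$.

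A map $T$ assigns products to clients, whereas $\nabla v$ lets them choose. Clearly $\mathcal G_n\ge\mathcal Q_n$. We ask how much is lost by letting them choose.

### B. Contribution

Theorem 3 gives the limit of $n^{2/d}\mathcal G_n(u)$, with no smoothness or strict convexity assumption. The formula is that of Zador, except that his constant $G_d$ is replaced by a function $G(D^2u)$ of the Hessian.

Theorem 4 describes this function. It equals $G_d$ only at scalar matrices, that is, multiples of the identity. As the eigenvalues separate, it tends to the constant $1/12$ of the cubic grid, uniformly in the dimension. In high dimension, a single spectral statistic gives necessary and sufficient conditions for both extremes. None of this requires knowing the optimal quantizers.

Corollary 1 then answers the question: asymptotically, the loss is a factor below $\pi e/6$, and this bound is sharp. Theorem 5 shows that the profit lost by a monopolist restricted to $n$ contracts is $\frac12\mathcal G_n(u)+o(n^{-2/d})$, where $u$ solves the Rochet-Choné problem [2].

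### C. Related work

Asymptotic formulas for approximating the *values* of a smooth convex function are known [3], [4], [5]. By affine invariance, they involve the Hessian only through its determinant. This invariance fails for gradients. The order $\mathcal G_n=O(n^{-2/d})$ follows from classical uniform approximation and an integration by parts, so our concern is the constant.

The number $\mathcal G_n$ is also the quantization error for the linearized transport distance of [6]. The stability estimate of Delalande and Mérigot [7] for Brenier maps was recently brought to the optimal exponent $1/3$, for uniform and log-concave sources [8], [9]. This yields only $\mathcal G_n\le C\mathcal Q_n^{1/3}$.

In pricing, Wilson [10] obtained the rate $n^{-2}$ in dimension one. Bergemann, Yeh and Zhang [11] introduced vector quantization and obtained the rate $n^{-2/d}$. We know of no earlier exact constant for the profit in the general multidimensional model.

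The number $\pi e/6$ is the classical loss of scalar quantization [12], and coding with mismatched distortions is studied in [13]. Our proofs borrow the following ideas.

- Grids aligned with the eigenvectors of the Hessian appear in [14].
- Theorem 4(ii) is inspired by the convergence of anisotropic Brenier maps to Knothe's map [15].
- Agrell and Allen [16] improve product lattices by shifting layers. We adapt this to nonperiodic sets.
- Proposition 2 is a local form of the volume-sensitive bounds of [17]. We prove it with the log-Laplace transform, as used in [18], [19].
- The perturbations in Section IV are standard in the regularity theory of the monopolist's problem [20].

Section II collects the tools, Section III proves the main results, and Section IV treats pricing.

## II. Preliminaries

### A. Notation

We use the following notation:

- $X,Q\subset\mathbb R^d$ are compact convex sets with nonempty interior.
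- $\rho$ is a probability density on $X$, bounded above and below by positive constants.
- $|K|$ is the volume of $K$, and $K^r$ is its closed $r$-neighborhood.
- $B_L$ is the open ball of radius $L$ centered at $0$.
- $\#v$ is the number of pieces of a polyhedral function $v$.
- $\theta=d/(d+2)$ and $\gamma=\min_{t>0}(t^{-2/d}+t)$.

Let $\mathcal C_Q$ be the set of continuous convex functions $u$ on $X$ with $\nabla u\in Q$ almost everywhere. For $q\in Q$, put
$$u^*(q)=\max_{x\in X}\big(\langle q,x\rangle-u(x)\big),\qquad \ell_q(x)=\langle q,x\rangle-u^*(q).$$
We extend $u$ to $\mathbb R^d$ as $\max_{q\in Q}\ell_q$. The gap $g(x,q)=u(x)-\ell_q(x)$ is continuous and nonnegative, and it vanishes exactly when $q\in\partial u(x)$.

### B. Monge-Ampère measure

We use three standard facts on convex functions [21]. Gradients that are bounded in $L^1$ are locally bounded. Gradients that converge in $L^1$ to a continuous map converge locally uniformly, as do all subgradients. Convergence to a positive definite quadratic form implies locally uniform convergence of subgradients and of conjugates.

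By Alexandrov's theorem, for almost every $x$,
$$u_{x,h}(z):=\frac{u(x+hz)-u(x)-h\langle\nabla u(x),z\rangle}{h^2}\ \longrightarrow\ \tfrac12\langle D^2u(x)z,z\rangle\tag{1}$$
locally uniformly as $h\to0$. Let $\Omega$ be the set of interior points of $X$ where this holds with $D^2u(x)\succ0$. If $x\in\Omega$, then $q=\nabla u(x)$ is interior to $Q$, $\partial u^*(q)=\{x\}$, and $D^2u^*(q)=D^2u(x)^{-1}$. We write
$$A(q)=D^2u(x),\qquad f(q)=\rho(x)/\det D^2u(x).$$

The area formula holds for $\nabla u$ on the set where (1) holds (see [22]). In particular, the points with singular Hessian have a null image. Hence the absolutely continuous part of $\mu=(\nabla u)_\#\rho=\mathrm{MA}_\rho(u^*)$ has density $f\,\mathbf 1_{\nabla u(\Omega)}$, and $\mu$ is singular if and only if $|\Omega|=0$.

### C. Optimal quantization

**Theorem 1** (Zador; [23], Theorem 6.2 and Sections 8–9). *There are constants $G_d>1/(2\pi e)$, with $G_d\to1/(2\pi e)$ as $d\to\infty$, such that every compactly supported probability measure $\mu$ with absolutely continuous part $f$ satisfies*
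$$\lim_{n\to\infty}n^{2/d}\mathcal Q_n(\mu)=d\,G_d\Big(\int f^\theta\Big)^{1/\theta}.$$

### D. Log-concave measures

**Theorem 2** ([24]; [19], Lemma 2; [25], Theorem 2.1.1).

*(a) The value of a log-concave density on $\mathbb R^d$ at its barycenter is at least $e^{-d}$ times its supremum.*

*(b) A centered real log-concave random variable $Z$ satisfies $|\mathbb EZ^3|\le2(\mathbb EZ^2)^{3/2}$.*

*(c) Let $\Lambda$ be smooth on $\mathbb R^d$ with $D^2\Lambda\succ0$, and put $\|z\|_x^2=D^2\Lambda(x)[z,z]$. If $|D^3\Lambda(x)[z,z,z]|\le2\|z\|_x^3$ for all $x,z$, then $\|x'-x\|_x\le\frac12$ implies $\frac12\|\cdot\|_x\le\|\cdot\|_{x'}\le2\|\cdot\|_x$.*

## III. The price of convexity

We first introduce the local problem attached to a fixed Hessian. We then derive the asymptotic formula and study its constant.

### A. Quantizers attached to a matrix

**Definition 1.** Let $A\succ0$, and let $\Sigma\subset\mathbb R^d$ be a nonempty locally finite set of *sites*, with bounded weights $w_c$. The associated *$A$-quantizer* $T$ sends $y$ to the site $c$ minimizing
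$$\phi_c(y)=\tfrac12\langle A^{-1}(y-c),y-c\rangle+w_c .$$
Ties occur on a null set and are broken lexicographically. We call $T$ *periodic* if the weighted sites are invariant under a lattice of full rank. In that case, let $\nu$ be the number of sites per unit volume, and let $\mathsf D$ be the mean value of $|T(y)-y|^2$. We set
$$G(A)=\inf_{T\text{ periodic}}\ \nu^{2/d}\,\mathsf D/d .$$

The $A$-quantizers with finitely many sites are the maps $y\mapsto\nabla v(A^{-1}y)$ with $v$ polyhedral. In general, $A^{-1}T$ is a subgradient of a convex function, so
$$\langle A^{-1}(T(y)-T(y')),y-y'\rangle\ge0.\tag{2}$$

The number $G(A)$ depends only on the ratios of the eigenvalues of $A$. For fixed sites and weights, $\mathsf D$ is continuous in $A$ by dominated convergence, so $G$ is upper semicontinuous. Rescaling the sites and weights gives, for $f>0$,
$$\Phi(A,f):=\inf_{T\text{ periodic}}(f\,\mathsf D+\nu)=\gamma\,\big(d\,G(A)f\big)^\theta.\tag{3}$$

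The next proposition shows that nonperiodic quantizers do no better. For $U\subset\mathbb R^d$, put
$$E(T;U)=f\int_U|T(y)-y|^2dy+\#(\Sigma\cap U).$$

**Proposition 1.** *With the infimum taken over $A$-quantizers with finitely many sites,*
$$\liminf_{L\to\infty}\ \inf_T\ E(T;B_L)/|B_L|\ \ge\ \Phi(A,f).$$

*Proof.* Assume that $A$ is diagonal. Since $E(T;\cdot)$ is a measure, packing large balls with cubes reduces the claim to the cubes $P_L=(-L,L)^d$. We may assume $E(T;P_L)\le\Phi(A,f)|P_L|$. Then $\xi=|T-\mathrm{id}|\mathbf 1_{P_L}$ satisfies $\int\xi^2\le CL^d$. Constants in this proof depend only on $A$ and $f$.

By scaling and the convergence property in Section II-B, there is $\kappa>0$ such that
$$\frac1{|B_{2R}|}\int_{y+B_{2R}}|T-\mathrm{id}|\le\kappa R\quad\Longrightarrow\quad|T-\mathrm{id}|\le\frac R{4\sqrt d}\ \text{ on }y+B_R.\tag{4}$$
Fix $\eta\in(0,\frac12)$ and an integer $m\ge1$. Put $\delta=\eta L/(4m)$ and $R(y)=\min(\mathcal M\xi(y)/\kappa,\delta)$, where $\mathcal M$ is the Hardy-Littlewood maximal operator. For large $L$, the hypothesis of (4) holds with $R=R(y)$ at every $y\in P_{L-2\delta}$. Indeed, when $R=\delta$, the mean is at most $C(L/\delta)^{d/2}\le\kappa\delta$.

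For $1\le j\le m$, let $P^j=P_{L-4j\delta}$, and obtain $T^j$ from $T$ by deleting the sites outside $P^j$. By (4), $T^j=T$ on $P^j$ outside the layer of width $\delta$ along its boundary. We claim that $|T^j(y)-y|\le CR(y)$ throughout $P^j$.

Write $R=R(y)$ and $\phi=\min_{c\in\Sigma}\phi_c$. By (4), $\phi$ oscillates by at most $CR^2$ on $y+B_R$. This ball contains a point $z\in P^j$ at distance at least $R/(2\sqrt d)$ from $\partial P^j$. The site $T(z)$ is therefore kept, and $\phi_{T(z)}(y)\le\phi(y)+CR^2$. Thus, for $c=T^j(y)$ and $|a|<R$,
$$\phi_c(y+a)\ge\phi(y+a)\ge\phi_c(y)-CR^2 .$$
This forces $|y-c|\le CR$, proving the claim.

The $m$ layers are disjoint, and $\int(\mathcal M\xi)^2\le CL^d$. Hence, for some $j$,
$$E(T^j;P^j)\le E(T;P_L)+CL^d/m .$$
Reflect the weighted sites of $T^j$ repeatedly across the faces of $P^j$. Since $A$ is diagonal, each site beats all its images on $P^j$. The resulting periodic quantizer thus consists of reflected copies of $T^j|_{P^j}$. It follows that
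$$E(T^j;P^j)\ge\Phi(A,f)|P^j|\ge\Phi(A,f)(1-\eta)^d|P_L| .$$
Let $L\to\infty$, then $m\to\infty$ and $\eta\to0$. ∎

### B. Asymptotic formula

To handle kinks and degenerate Hessians, we need the following estimate. For compact $K\subset\mathbb R^d$, let $N(K,\varepsilon)$ be the least number of functions $\ell_q$ whose maximum is at least $u-\varepsilon$ on $K$.

**Proposition 2.** *For $u\in\mathcal C_Q$,*
$$\limsup_{\varepsilon\to0}\varepsilon^{d/2}N(K,\varepsilon)\le C_d\sqrt{|K|\,|\partial u(K)|}.$$

*Proof.* Let $b(x)\in Q$ be the barycenter of the log-concave density proportional to $e^{-g(x,\cdot)/\varepsilon}$ on $Q$. By Theorem 2(a), $g(x,b(x))\le d\varepsilon$. Put
$$\Lambda(x)=\log\int_Qe^{\ell_q(x)/\varepsilon}dq+\frac{|x|^2}{2\sqrt\varepsilon},\qquad\text{so that}\quad\varepsilon\nabla\Lambda(x)=b(x)+\sqrt\varepsilon\,x .$$
The second and third derivatives of the logarithmic term are the central moments of $q/\varepsilon$. By Theorem 2(b), part (c) applies to $\Lambda$.

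Choose a maximal family of points $x_k\in K$ whose ellipsoids $\{x:\|x-x_k\|_{x_k}\le\frac1{10}\}$ are disjoint. The ellipsoid of any $x\in K$ meets one of these, so $\|x-x_k\|_{x_k}\le\frac1{10}+\frac4{10}$ for some $k$. Since $g(x_k,b(x))\ge0$,
$$g(x,b(x_k))\le g(x,b(x))+g(x_k,b(x_k))+\langle b(x)-b(x_k),x-x_k\rangle\le(2d+1)\varepsilon .$$

Each ellipsoid lies in $K^r$ with $r=\varepsilon^{1/4}$, and the integral of $\sqrt{\det D^2\Lambda}$ over it is at least $20^{-d}|B_1|$. By Cauchy-Schwarz and a change of variables,
$$N(K,(2d+1)\varepsilon)\le C_d\,\varepsilon^{-d/2}\sqrt{|K^r|\,|(\varepsilon\nabla\Lambda)(K^r)|}.$$
By continuity of $g$, the set $(\varepsilon\nabla\Lambda)(K^r)$ eventually lies in any neighborhood of the compact set $\partial u(K)$. ∎

**Theorem 3.** *For every $u\in\mathcal C_Q$,*
$$\lim_{n\to\infty}n^{2/d}\mathcal G_n(u)=\Gamma(u):=d\Big(\int_\Omega G(D^2u)^\theta\rho^\theta(\det D^2u)^{1-\theta}dx\Big)^{1/\theta}.$$
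*Moreover, let $\sigma\ge0$ be a finite measure on $X$ whose restriction to $\Omega$ is singular. The limit is achieved by polyhedral functions $v_n\le u$, with slopes in $Q$ and $\#v_n\le n$, such that $\int(u-v_n)\,d\sigma=o(n^{-2/d})$. If $0\in Q$ and $u\ge0$, the zero function can be taken as one of their pieces.*

*Proof.* Consider the penalized error
$$F_h(v)=h^{-2}\int|\nabla u-\nabla v|^2d\rho+h^d\,\#v .$$
We show that, as $h\to0$, its infimum tends to $\int_{\nabla u(\Omega)}\Phi(A(q),f(q))\,dq=\gamma\,\Gamma(u)^\theta$.

*Step 1: lower bound.* Take polyhedral functions $v_h$ along a sequence $h\to0$. Let $m_h$ be the push-forward of $h^{-2}|\nabla u-\nabla v_h|^2\rho$ by $\nabla u$, plus a mass $h^d$ at each slope of $v_h$. By Fubini's theorem, for every $L$,
$$F_h(v_h)=\int\frac{m_h(q+B_{hL})}{h^d|B_L|}\,dq.\tag{5}$$

Let $x\in\Omega$ be a Lebesgue point of $\rho$, and put $q=\nabla u(x)$ and $A=A(q)$. The map
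$$T_h(y)=\big(\nabla v_h(x+hA^{-1}y)-q\big)/h$$
is an $A$-quantizer. The same expression with $u$ in place of $v_h$ tends to $y$ locally uniformly.

Along any subsequence on which $h^{-d}m_h(q+B_{hL})$ is bounded, $T_h$ is bounded in $L^2(B_{L-1})$, hence uniformly on $B_{L-2}$. Changing variables and using the Lebesgue point property, we get, with $f=f(q)$,
$$h^{-d}m_h(q+B_{hL})\ge E(T_h;B_{L-2})-o(1).$$
Apply Fatou's lemma in (5), first as $h\to0$ and then as $L\to\infty$. Proposition 1 gives $\liminf F_h(v_h)\ge\gamma\,\Gamma(u)^\theta$.

*Step 2: construction.* Fix $\eta\in(0,1)$. Below, $C$ is independent of $\eta$ and $h$, while $O(\cdot)$ and $o(\cdot)$ refer to $h\to0$ with $\eta$ fixed.

Since $\mathsf D$ is continuous in $A$, countably many weighted site sets suffice to compute (3) for all $(A,f)$. By the theorems of Lusin and Egorov, there are finitely many disjoint compact sets $K_j\subset\Omega$, with union $K$, such that:

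- $|\Omega\setminus K|\le\eta^{d+2}$, $\sigma(K)=0$ and $0\notin\nabla u(K)$;
- $D^2u$ is continuous on $K$, and (1) is uniform in $x\in K$;
- a single periodic site set $\Sigma_j$, with nonnegative weights, satisfies $f\,\mathsf D_j(A)+\nu_j\le\Phi(A,f)+\eta$ throughout $\nabla u(K_j)$.

Let $v_h$ be the maximum of the following three families of affine minorants of $u$. Include also the zero function if $0\in Q$ and $u\ge0$.

*Periodic pieces.* Choose disjoint compact neighborhoods $U_j\subset Q$ of the sets $\nabla u(K_j)$, with $\sum_j\nu_j|U_j\setminus\nabla u(K_j)|\le\eta$. Take the functions $\ell_{hc}-h^2w_c$ with $c\in\Sigma_j$ and $hc\in U_j$.

*Coarse pieces.* Choose $M\ge\eta^{-2/d}$ such that $\min_{c\in\Sigma_j}\phi_c\le M-1$ everywhere, for all $j$ and all $A\in D^2u(K_j)$. Apply Proposition 2 to $X^1$ with $\varepsilon=Mh^2$, and lower the resulting pieces by $Mh^2$. There are at most $C\eta h^{-d}$ of them, and they ensure $u-v_h\le2Mh^2$ on $X^1$.

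*Fine pieces.* Let $\lambda$ be the sum of Lebesgue measure, the measure $\Delta u$, and $\sigma$. The set $X\setminus K$ consists of points with singular Hessian and a remainder of volume at most $\eta^{d+2}$. Choose compact subsets $S_1,S_2$ of these two parts, with union $S$, such that
$$\lambda\big(X\setminus(K\cup S)\big)\le\eta/M^2 .$$
We have $|\partial u(S_1)|=0$ and $|S_2|\le\eta^{d+2}$. Fix $r>0$ so small that $S^r$ misses $K$ and $|S_i^r|\,|\partial u(S_i^r)|\le C\eta^{d+2}$ for $i=1,2$. Proposition 2 gives at most $C\eta h^{-d}$ pieces ensuring $u-v_h\le\eta h^2$ on $S^r$. Each is within $\eta h^2$ of $u$ somewhere on $S^r$. Their slopes therefore approach the compact set $\partial u(S^r)$, which is disjoint from $\nabla u(K)$.

Altogether,
$$\limsup_{h\to0}h^d\,\#v_h\le\sum_j\nu_j|\nabla u(K_j)|+C\eta.\tag{6}$$

*Step 3: error of the construction.* On $X^1$, an active slope of $v_h$ is a $2Mh^2$-subgradient of $u$. Since (1) is uniform on $K$, this gives $|\nabla v_h-\nabla u|=O(h)$ on $K^{3\sqrt dh}$. Hence $K^{3\sqrt dh}\setminus K$ contributes $o(1)$ to $F_h$.

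The same bound shows that the piece active at $x\in K_j$ is coarse or comes from $\Sigma_j$. Put $y=\nabla u(x)/h$. For bounded $|c-y|$, the piece indexed by $c\in\Sigma_j$ lies below $u(x)$ by
$$h^2\big(u_{x,h}^*(c-y)+w_c\big)=h^2\big(\phi_c(y)+o(1)\big),$$
uniformly, where $\phi_c$ uses the matrix $D^2u(x)$. The choice of $M$ thus excludes coarse pieces, and the active site minimizes $\phi_c(y)$ up to $o(1)$.

For $\delta>0$, let $\psi_\delta(A,y)$ be the largest value of $|c-y|^2$ among the sites that minimize $\phi_c(y)$ up to $\delta$. This function is bounded, upper semicontinuous and periodic in $y$. Under $f(q)\,dq$, the pair consisting of $q$ and of $q/h$ modulo the periods converges weakly to the product of $f(q)\,dq$ and the uniform law. Integrating $\psi_\delta(A(q),q/h)$, then letting $h\to0$ and $\delta\to0$, we obtain
$$\limsup_{h\to0}h^{-2}\int_{K_j}|\nabla u-\nabla v_h|^2d\rho\le\int_{\nabla u(K_j)}f\,\mathsf D_j(A)\,dq.\tag{7}$$

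For the rest of $X$, use a grid of cubes $P$ of side $h$, with concentric triples $3P$. Put $w=u-v_h$, and suppose $0\le w\le\beta h^2$ on $3P$. Test $\Delta w\le\Delta u$ against $\chi^2(\beta h^2-w)$, where $\chi$ is a cutoff between $P$ and $3P$. Young's inequality gives
$$h^{-2}\int_P|\nabla w|^2\le C(\beta+\beta^2)\,\lambda(3P).$$
Cubes whose triples meet $K$ have already been treated. Those whose triples meet $S$ contribute at most $C\eta$, with $\beta=\eta$. The other cubes meeting $X$ contribute at most
$$CM^2\lambda\big(X^{3\sqrt dh}\setminus(K\cup S)\big)\le C\eta+o(1),$$
with $\beta=2M$. Finally, $h^{-2}\int w\,d\sigma\le\eta\,\sigma(S)+2\eta/M$.

Combine these bounds with (6) and (7), and let $\eta\to0$ slowly with $h$. In view of Step 1, we obtain functions $v_h$ with $F_h(v_h)\to\gamma\,\Gamma(u)^\theta$ and $\int(u-v_h)\,d\sigma=o(h^2)$.

*Step 4: prescribed budget.* Write $\Gamma=\Gamma(u)$. If $\Gamma=0$, take $h^d=1/n$.

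Otherwise, $\Gamma t^{-2/d}+t$ attains its minimum $\gamma\Gamma^\theta$ at a unique point $t_*$. Step 1 with $h^d=t_*/n$ gives $\liminf n^{2/d}\mathcal G_n\ge\Gamma$. Consequently the functions of Step 3 satisfy $\#v_h\to\infty$ and
$$F_h(v_h)\ge(\Gamma-o(1))\,t_h^{-2/d}+t_h,\qquad t_h=h^d\#v_h .$$
Hence $t_h\to t_*$, and the gradient error of $v_h$ is $(\Gamma t_*^{-2/d}+o(1))h^2$. Take $h^d=(t_*+\varepsilon)/n$ and let $\varepsilon\to0$ slowly. ∎

### B′. Dependence on the Hessian

From now on $d\ge2$. If $A$ has eigenvalues $a_1\le\dots\le a_d$, put
$$\tau(A)=\frac1{d-1}\sum_{i<d}\frac{a_i}{a_{i+1}}\in(0,1].$$
Thus $\tau(A)=1$ if and only if $A$ is scalar.

**Theorem 4.**

*(i) $G(A)\ge G_d$, with equality if and only if $A$ is scalar.*

*(ii) There is a constant $C$, independent of $d$, such that*
$$\frac1{12}-C\,\tau(A)^{1/7}\le G(A)\le\frac1{12}-\frac{\tau(A)}{768}.$$

*(iii) For matrices $A_d$ of size $d\to\infty$, the ratio $G(A_d)/G_d$ tends to $1$ if and only if $\tau(A_d)\to1$. It tends to $\pi e/6$ if and only if $\tau(A_d)\to0$.*

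*Proof of (i).* For given sites, the nearest point map minimizes $\mathsf D$ and is an $I$-quantizer. Hence $G(A)\ge G(I)$. For the same reason, $\mathcal G_n=\mathcal Q_n$ when $u=|x|^2/2$, so Theorems 1 and 3 give $G(I)=G_d$.

Suppose that $G(A)=G(I)$, with $A$ diagonal and not scalar. Take periodic $A$-quantizers $T_k$, with sites $\Sigma_k$, such that $\mathsf D+\nu=\Phi(I,1)+\varepsilon_k$ and $\varepsilon_k\to0$. View $T_k$ on a torus of periods large enough to contain a ball of radius $k$.

Call $\int\mathrm{dist}(y,\Sigma)^2dy+\#\Sigma$ the *energy* of a set $\Sigma$. On a torus, it is at least $\Phi(I,1)$ per unit volume. In particular, the nonnegative function $|T_k(y)-y|^2-\mathrm{dist}(y,\Sigma_k)^2$ has mean at most $\varepsilon_k$.

Choose $m_k\to\infty$ with $m_k^2\varepsilon_k\to0$. Starting from $\Sigma_k$, keep making changes of at most $m_k$ sites that lower the energy by at least $1/m_k$, until none is possible. The final set $\Sigma_k'$ differs from $\Sigma_k$ by $o(1)$ sites per unit volume. Its covering radius is at most some $R_0(d)$, since otherwise adding a site would gain at least $1$. It is then $r_0(d)$-separated, since otherwise deleting a site would gain at least $\frac12$.

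By averaging, we can translate so that, for some $L_k\to\infty$, the sets $\Sigma_k$ and $\Sigma_k'$ agree on $B_{L_k}$ and
$$\int_{B_{L_k}}\big(|T_k(y)-y|^2-\mathrm{dist}(y,\Sigma_k)^2\big)\,dy\to0 .$$
Along a subsequence, $\Sigma_k'$ converges locally to an $r_0$-separated set $\Sigma$ of covering radius at most $R_0$. No finite change lowers the energy of $\Sigma$, since it would also improve $\Sigma'_k$ by a fixed amount.

Along a further subsequence, $T_k$ converges almost everywhere to the nearest point map $T$ of $\Sigma$. Being bounded in $L^2_{\rm loc}$, it converges in $L^1_{\rm loc}$. Thus both $T$ and $A^{-1}T$ are gradients, which gives $(a_i^{-1}-a_j^{-1})\,\partial_jT_i=0$ in distributions.

Split $\mathbb R^d=\mathbb R^{d_1}\times\mathbb R^{d_2}$ into an eigenspace of $A$ and its orthogonal complement. Each of the two components of $T$ depends only on the corresponding variable. Taking essential ranges, we get $\Sigma=\Sigma^1\times\Sigma^2$.

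We now improve this product. Fix $a\in\Sigma^1$ and $z\in\mathbb R^{d_2}$ with $|z|=r_0/4$. Move $(a,c)$ to $(a,c+z)$ for every $c\in\Sigma^2$ with $|c|<L$.

For $y_1$ in the Voronoi cell of $a$, the squared distance to the sites above $a$ is merely translated in $y_2$, or unchanged, outside a shell of bounded width. This region therefore adds at most $O(L^{d_2-1})$ to the energy. For all other $y_1$, the squared distance to the sites does not increase. It decreases by at least $|z|^2/2$ whenever
$$0<|y_1-a|^2-\mathrm{dist}(y_1,\Sigma^1)^2<|z|^2/4\quad\text{and}\quad|y_2-c-z|<|z|/8$$
for a moved $c$. These points fill a volume of order $L^{d_2}$. For large $L$ the energy decreases, a contradiction. ∎

*Proof of (ii).* For $A=\mathrm{diag}(1,t)$ with $t\le1$, take the lattice generated by $(1,0)$ and $(\frac12,1)$, with zero weights. The cell of the origin is
$$|y_1|\le\tfrac12,\qquad|y_2|\le\tfrac12+\tfrac t2\big(\tfrac14-|y_1|\big).$$
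Thus $\nu=1$ and $\mathsf D=\frac16-\frac{2t-t^2}{192}\le\frac16-\frac t{192}$.

Distortions add under products of quantizers of unit density. Pair the coordinates $(i,i+1)$ for all even $i$ or for all odd $i$, whichever is better, and use $\mathbb Z$ for unpaired coordinates. This gives $dG(A)\le d/12-(d-1)\tau(A)/384$, which implies the upper bound.

For the lower bound, let $A=\mathrm{diag}(a_1,\dots,a_d)$ and let $T$ be periodic with $\nu=1$. Choose one site from each class modulo the periods. The union of their cells is a fundamental domain, whose volume equals the number of classes. Let $Y$ be uniform on it, and put
$$c=T(Y),\qquad\xi=Y-c,\qquad s_i^2=\mathbb E\xi_i^2,\qquad s^2=\mathsf D/d .$$
Let $H_i$ be the differential entropy of $\xi_i$ given $(c,\xi_1,\dots,\xi_{i-1})$. By the chain rule, $\sum_iH_i$ is the differential entropy of $Y$ minus the entropy of $c$. Hence
$$\sum_iH_i\ge0.\tag{8}$$

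Fix $i$. Let $\xi'$ be a conditionally independent copy of $\xi$ given $(c,\xi_1,\dots,\xi_{i-1})$. Put $\delta(t)=T(Y+te_i)-c$, where $e_i$ is the $i$th basis vector. Since $T(c+\xi')=c$, inequality (2) gives
$$\delta_i(t)(\xi_i'-\xi_i-t)+\sum_{j>i}\frac{a_i}{a_j}\,\delta_j(t)(\xi_j'-\xi_j)\le0.\tag{9}$$
By periodicity, $\delta(t)-te_i$ is a difference of two vectors distributed as $\xi$. So, for fixed $t$ and $k\ge1$, the terms of (9) with $j\ge i+k$ have total expected absolute value at most
$$\varepsilon_i(k):=4\sum_{j\ge i+k}\frac{a_i}{a_j}s_j^2.\tag{10}$$

Let $\eta\in(0,\frac12]$. The function $\delta_i$ is nondecreasing, so $J=\{t:|\delta_i(t)|\le\eta^2\}$ is an interval containing $0$, determined by $Y$. Put $Z=\xi_i'-\xi_i$ and $b=\mathrm{dist}(Z,J)$. The entropy of $Z$ given $Y$ is $H_i$. Gibbs' inequality, with the density proportional to $e^{-\mathrm{dist}(\cdot,J)/\eta}$, gives
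$$H_i\le\mathbb E\log(|J|+2\eta)+\mathbb Eb/\eta\le\mathbb E|J|+2\eta-1+\mathbb Eb/\eta.\tag{11}$$

To bound $\mathbb Eb$, write (9) as $\delta_i(t)(Z-t)\le R(t)$, where $R\ge0$ and $\mathbb ER(t)\le\varepsilon_i(1)$. Integrating over the values of $t$ between $J$ and $Z$ gives
$$\tfrac12\eta^2b^2\le(1+Z^2)\int_{\mathbb R}\frac{R(t)}{1+t^2}\,dt .$$
By Cauchy-Schwarz, $\mathbb Eb\le\eta^{-1}\sqrt{2\pi(1+4s_i^2)\varepsilon_i(1)}$.

To bound $\mathbb E|J|$, round $T_i$ to an independent, uniformly shifted grid of mesh $\eta$, obtaining $\hat T_i$. Let $\hat J=\{t:\hat T_i(Y+te_i)=\hat T_i(Y)\}$. Given $Y$, each $t\in J$ belongs to $\hat J$ with probability at least $1-\eta$.

On a line parallel to $e_i$, the level sets of $\hat T_i$ are intervals of bounded length. On one of length $l$, the mean of $(y_i-\hat T_i)^2$ is at least $l^2/12$. Averaging along lines,
$$\mathbb E|\hat J|^2\le12\,\mathbb E\big(Y_i-\hat T_i(Y)\big)^2=12s_i^2+\eta^2 .$$
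Therefore (11) becomes
$$H_i\le(1+2\eta)(\sqrt{12}\,s_i+\eta)+2\eta-1+\eta^{-2}\sqrt{2\pi(1+4s_i^2)\varepsilon_i(1)}.\tag{12}$$

Take $\eta=\tau(A)^{1/7}$. We may assume $\eta\le\frac12$ and $s^2\le\frac1{12}$. At most $\eta d$ indices $i<d$ satisfy $a_i/a_{i+1}>\eta^6$. For these, use the Gaussian bound $H_i\le\log(\sqrt{2\pi e}\,s_i)\le\sqrt{12}\,s_i$. For the remaining indices, use (12). Summing a geometric series over them gives
$$\sum\varepsilon_i(1)\le\frac{4\eta^6}{1-\eta^6}\,ds^2 .$$
Now (8) and Cauchy-Schwarz yield $0\le\sqrt{12}\,s-1+C\eta$, which proves the lower bound. ∎

*Proof of (iii).* The second equivalence follows from (ii) and Theorem 1.

Suppose $\tau(A_d)\to1$. Fix $k$ and cut the spectrum into consecutive blocks of length $k$. After normalization, all but $o(d)$ blocks lie in any given neighborhood of the identity. Taking products and using upper semicontinuity gives $\limsup G(A_d)\le G_k$. Let $k\to\infty$.

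Conversely, suppose that along a subsequence $\tau(A_d)\le1-2\alpha$ with $\alpha>0$, and that some periodic $A_d$-quantizers with $\nu=1$ have $s^2\to1/(2\pi e)$. Keep the notation of (ii). Let $\zeta$ be independent of $Y$, with independent centered Gaussian coordinates of variance $1/(2\pi e)$.

The mean relative entropy of the law of $\xi_i$ given $(c,\xi_1,\dots,\xi_{i-1})$, with respect to that of $\zeta_i$, is
$$\mathrm{KL}_i=\pi e\,s_i^2-\tfrac12-H_i\ge0 .$$
By (8), $\sum_i\mathrm{KL}_i=o(d)$.

Call $i$ a *gap* if $a_i/a_{i+1}\le1-\alpha$. There are at least $\alpha d/2$ gaps. Put $V_i=\sum_{j\ge i}\sqrt{a_i/a_j}\,s_j^2$. By a geometric series, the sum of $V_i$ over the gaps is at most $C_\alpha d$. So at least $\alpha d/4$ gaps satisfy $V_i\le V$, where $V$ depends only on $\alpha$.

Given integers $l$ and $k$, at most $l\lceil d/k\rceil$ gaps $i$ have fewer than $l$ gaps in $[i,i+k)$. For any fixed $l$, we can therefore fix $k$ so that, for large $d$, at least $\alpha d/8$ indices $i\le d-k$ satisfy
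$$V_i\le V,\qquad\varepsilon_i(k)\le4V(1-\alpha)^{l/2}.$$
One of these has $\sum_{j\in I}\mathrm{KL}_j=o(1)$, where $I=[i,i+k)$. By the chain rule and Pinsker's inequality, $(Y,\xi_I')$ and $(Y,\zeta_I)$ are $o(1)$ apart in total variation.

We show that a simple test distinguishes them. Put $t=1+4\sqrt V$ and
$$\Psi(Y,z)=\delta_i(t)(z_i-\xi_i-t)+\sum_{i<j<i+k}\frac{a_i}{a_j}\,\delta_j(t)(z_j-\xi_j).$$
By (9), (10) and Markov's inequality, $\mathbb P(\Psi(Y,\xi'_I)\ge1)\le4V(1-\alpha)^{l/2}$.

On the other hand, each of the three events
$$\delta_i(t)\ge1,\qquad|\xi_i|\le2\sqrt V,\qquad\sum_{i<j<i+k}\frac{a_i}{a_j}|\delta_j(t)\xi_j|\le8V$$
has probability at least $\frac34$. Given $Y$, the sum $\sum_{i<j<i+k}(a_i/a_j)\delta_j(t)\zeta_j$ is symmetric and independent of $\zeta_i$. Hence
$$\mathbb P(\Psi(Y,\zeta_I)\ge1)\ge\tfrac18\,\mathbb P\big(\zeta_i\ge t+2\sqrt V+8V+1\big).$$
The right-hand side is positive and depends only on $\alpha$. Choosing $l$ large gives a contradiction. ∎

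### C. Comparison with optimal quantization

**Corollary 1.** *Let $d\ge2$, and let $u\in\mathcal C_Q$ be such that $\mu=\mathrm{MA}_\rho(u^*)$ is not singular. Then $\Pi(u)=\lim_n\mathcal G_n(u)/\mathcal Q_n(\mu)$ exists, and*
$$1\le\Pi(u)<\frac1{12\,G_d}<\frac{\pi e}6 .$$
*We have $\Pi(u)=1$ if and only if $D^2u$ is scalar almost everywhere on $\Omega$. The supremum of $\Pi$ in dimension $d$ is $1/(12G_d)$, which tends to $\pi e/6$.*

*Proof.* By Theorems 1 and 3, $\Pi(u)^\theta$ is the average of $(G(D^2u)/G_d)^\theta$ over $\Omega$, with weight $\rho^\theta(\det D^2u)^{1-\theta}$. Apply Theorem 4. Quadratic functions with $\tau(D^2u)\to0$ approach the supremum. ∎

**Remark 1.** In the plane, $G_2=5/(36\sqrt3)$, so the supremum is $3\sqrt3/5\approx1.039$. In high dimension, $1-\tau(A)\le\log(a_d/a_1)/(d-1)$, so quadratic functions with subexponential condition number have $\Pi\to1$. In contrast, the spectrum $a_i=r^i$ keeps $\Pi$ away from $1$ for every fixed $r>1$.

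**Remark 2.** No comparison $\mathcal G_n\le C\mathcal Q_n$ holds uniformly in $u$ and $n$. Take $u=\max(x_1+\varepsilon x_2^2,-x_1)$ on $[-1,1]^2$. Then $\mathcal Q_2=O(\varepsilon^2)$. But $\mathcal G_2$ is at least of order $\varepsilon$, since a straight line misses the parabolic interface by an area of at least that order.

## IV. Application to the Rochet-Choné model

Assume that $0\in Q$ and that $\rho$ is Lipschitz on $X$. A retailer offers contracts $(q,p)\in Q\times\mathbb R$ and pays $\frac12|q|^2$ to supply the quality $q$. A client of type $x$ maximizes $\langle q,x\rangle-p$, with the outside option $(0,0)$. In terms of the clients' utility $v\in\mathcal C_Q$, $v\ge0$, the profit is
$$\mathcal J(v)=\int\Big(\langle x,\nabla v\rangle-v-\tfrac12|\nabla v|^2\Big)d\rho .$$
A maximizer $u$ exists by compactness. It is unique, since $\mathcal J$ is strictly concave in $\nabla v$ and decreases when a positive constant is added. Let $R_\infty=\mathcal J(u)$, and let $R_n$ be the best profit with at most $n$ contracts. Here $\mu$ is the distribution of the products sold under the unrestricted optimal menu.

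**Theorem 5.** *We have $n^{2/d}(R_\infty-R_n)\to\frac12\Gamma(u)$. If the interiors of $X$ and $Q$ meet, then $\Gamma(u)>0$, and*
$$\lim_{n\to\infty}\frac{R_\infty-R_n}{\frac12\mathcal Q_n(\mu)}=\Pi(u)\in\Big[1,\frac{\pi e}6\Big).$$

*Proof.* The field $(x-\nabla u)\rho\,\mathbf 1_X$ is bounded and of bounded variation. Hence there is a finite signed measure $\sigma$ on $X$ such that, for Lipschitz $w$,
$$\int w\,d\sigma=\int\big(\langle x-\nabla u,\nabla w\rangle-w\big)\,d\rho .$$
Expanding the square gives
$$\mathcal J(u)-\mathcal J(v)=\tfrac12\int|\nabla u-\nabla v|^2d\rho+\int(u-v)\,d\sigma.\tag{13}$$
By first-order optimality, the last term is nonnegative for admissible $v$. Thus $R_\infty-R_n\ge\frac12\mathcal G_{n+1}(u)$. Taking $v=\max(u,\ell_q+t)$, we also get
$$\int\big(t-g(\cdot,q)\big)_+\,d\sigma\le0\qquad(q\in Q,\ t>0).\tag{14}$$

Let $x\in\Omega$ be a Lebesgue point of $\sigma$, and use (14) with $q=\nabla u(x)$ and $t=h^2$. In the variable $z$ of (1), the integrand divided by $h^2$ converges uniformly to $(1-\frac12\langle D^2u(x)z,z\rangle)_+$, with uniformly bounded supports. So the density of $\sigma$ at $x$ is nonpositive.

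The restriction of $\sigma^+$ to $\Omega$ is therefore singular. Apply Theorem 3 with $\sigma^+$ and insert the resulting functions $0\le v_n\le u$ in (13). This proves the first assertion.

Now let $q$ be interior to both $X$ and $Q$. For $0<t\le1$, put $w=(t-g(\cdot,q))_+$ and $S=\{x\in X:w(x)>0\}$. On $S$, we have $x-\nabla u=x-q+\nabla w$. The outward normal component of $x-q$ is bounded below on $\partial X$ by a positive constant. Integrating by parts in (14), we get
$$\int_X|\nabla w|^2+\int_{\partial X}w\le C\int_Xw ,$$
with $C$ independent of $t$.

The function $w$ is concave on the convex set $S$, with maximum $t$, so $\int_Xw\ge t|S|/(d+1)$. By Cauchy-Schwarz, the total variation of $w\mathbf 1_X$ is thus at most $Ct^{-1/2}\int_Xw$. Integration along parallel lines shows that it is at least $2\int_Xw$ divided by the width of $S$ in their direction. Every width of $S$ is therefore at least $\kappa\sqrt t$, with $\kappa>0$ independent of $t$.

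For $x\in S$ and small $a\in\mathbb R^d$, we have $u^*(q+a)\ge u^*(q)-t+\langle a,x\rangle$. Taking $\sqrt t=\kappa|a|/4$ gives
$$u^*(q+a)+u^*(q-a)-2u^*(q)\ge\kappa|a|\sqrt t-2t=\kappa^2|a|^2/8 .$$
So $D^2u^*(q)\succ0$ for almost every such $q$. By the area formula, $\nabla u^*$ maps these points onto a subset of $X$ of positive volume, on which $D^2u=(D^2u^*)^{-1}\succ0$. Thus $|\Omega|>0$, and Corollary 1 applies. ∎

**Remark 3.** Let $\rho$ be uniform on the unit ball $X\subset Q$, with $d\ge2$. By uniqueness the solution is radial, and the one-dimensional computation [10] gives $u'(r)=\frac1d\big((d+1)r-r^{1-d}\big)_+$. Where $u'>0$, the radial and tangential eigenvalues of $D^2u$ differ by $r^{-d}$. Hence $\Pi(u)>1$: even in this symmetric market, no sequence of menus attains the quantization bound.

## V. Conclusion

For gradients, and for a nonsingular Monge-Ampère measure, polyhedral approximation and optimal quantization are asymptotically equivalent within the sharp factor $\pi e/6$. Convexity costs nothing where the Hessian is scalar. Where its eigenvalues are widely separated, convexity cancels almost all the gain of optimal cells over cubes. The same constant determines the profit lost by a finite menu.

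We have not computed $G(A)$ in closed form for nonscalar $A$, even in the plane, and we do not claim that the exponent $1/7$ is optimal. When $\mu$ is singular, we show only that both errors are $o(n^{-2/d})$.
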